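# On the Safe Use of Rényi's Entropy for Blind Source Separation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Pham, Vrins and Verleysen showed that each Rényi exponent $r\notin\{0,1\}$ fails, for some sources, to give a contrast function. They saw no simple rule for choosing $r$ from the nature of the sources. We prove such a rule. Consider independent real variables with finite Rényi entropy, each having a density that is positive on an interval and zero elsewhere. Their Rényi entropy powers are superadditive, with constant one, in three cases: 1) $r>1$ and the ratio of their quantiles to the Gaussian quantiles increases away from the median; 2) $r<1$, this ratio decreases, and the densities are unimodal about the median; 3) their Rényi entropies are finite near $r=1$, and $r$ lies in a neighborhood of 1 that depends on the individual laws but not on their number or scales. In each case the Rényi criteria are contrasts if at most one source is Gaussian (deflation also needs finite variances). For generalized Gaussian sources close to the Gaussian, it follows that the known failure threshold is optimal up to a constant factor. Without a shape condition, good and bad exponents can be prescribed on any two disjoint compact subsets of $(0,\infty)\setminus\{1\}$.**

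***Index Terms*—Blind source separation (BSS), contrast function, entropy power inequality, Rényi's entropy, sub- and super-Gaussian sources.**

## I. Introduction

In blind source separation (BSS), one observes $\mathbf X=\mathbf{AS}$, where $\mathbf A$ is an unknown invertible $K\times K$ matrix, $K\ge2$, and $\mathbf S$ has independent components $S_1,\dots,S_K$. One looks for a matrix $\mathbf B$ such that $\mathbf{BX}$ reproduces the sources up to order and scale. A criterion whose global maximizers achieve this is called a contrast function [5]. Shannon's entropy gives a contrast because it satisfies the entropy power inequality (EPI). Rényi's entropy
$$H_r(X)=\frac1{1-r}\log\int p_X^r,\qquad r>0,\ r\neq1,$$
has been proposed as a substitute that can be easier to estimate [8], [9].

Pham, Vrins and Verleysen [14] proved that this substitution is risky. For each such $r$, some generalized Gaussian density makes the criterion fail. Hence $e^{2H_r}$ is not superadditive in general, although it is for $r=0$ and $r=1$. In their conclusion, they consider choosing $r$ according to the sub- or super-Gaussian nature of the sources, and doubt that a simple rule of this kind exists.

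This paper shows how far their negative result can be pushed. The main result is the lower bound
$$e^{2H_r(X_1+\dots+X_K)}\ \ge\ e^{2H_r(X_1)}+\dots+e^{2H_r(X_K)}$$
for independent variables with finite $H_r$ and densities positive on their intervals of support. It holds for all $r>1$ when the variables are super-Gaussian, and for all $r<1$ when they are sub-Gaussian and unimodal. Both notions are defined through quantiles in Section II. It also holds on both sides of $r=1$, in a window of quantified width, whenever the entropies are finite near 1. The variables may have different laws, and no moments are assumed. The constant cannot be improved, because Gaussian variables give equality.

Section III proves the inequality. Section IV applies it to the densities studied in [14], and constructs sources showing that the rule cannot be reversed and that moments cannot replace the quantile conditions. Earlier work is compared in Section V.

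## II. Rényi-Entropy-Based Criteria and Source Classes

Throughout, $Z$ is a standard Gaussian variable with density $\varphi$ and distribution function $\Phi$, and $\varphi_s$ is the density of $\sqrt s\,Z$. The simultaneous and deflation criteria of [14], both to be maximized, are
$$C_r(\mathbf B)=\log|\det\mathbf B|-\sum_{i=1}^KH_r(\mathbf b_i\mathbf X),\qquad \bar G_r(\mathbf{bX})=\frac{\operatorname{var}^{1/2}(\mathbf{bX})}{e^{H_r(\mathbf{bX})}},\tag{1}$$
where $\mathbf b_i$ is the $i$th row of $\mathbf B$. In deflation, each output must be uncorrelated with the previous ones. Finite variances are assumed whenever $\bar G_r$ is discussed.

It is convenient to normalize the entropy by setting
$$Q_r(X)=e^{H_r(X)-H_r(Z)}.\tag{2}$$
This functional is translation invariant, and $Q_r(cX)=|c|Q_r(X)$. The link between superadditivity and contrasts is due to Pham [13]. We use it in the following strict form.

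*Lemma 1:* Suppose that the $H_r(S_j)$ are finite and that
$$Q_r^2(\mathbf{wS})>\sum_jw_j^2Q_r^2(S_j)\tag{3}$$
for every row $\mathbf w$ with at least two nonzero entries. Then both criteria in (1) are contrasts.

*Proof:* Scale the sources so that $Q_r(S_j)=1$, and let $\mathbf w_i$ be the rows of $\mathbf W=\mathbf{BA}$. Up to an additive constant, $C_r(\mathbf B)$ equals
$$\log|\det\mathbf W|-\sum_i\log Q_r(\mathbf w_i\mathbf S)\le\log|\det\mathbf W|-\sum_i\log\|\mathbf w_i\|\le0,$$
by (3) and Hadamard's inequality. The value 0 is reached exactly when $\mathbf W$ has one nonzero entry in each row and column.

For a proper mixture, (3) also gives $Q_r^2(\mathbf{wS})/\operatorname{var}(\mathbf{wS})>\min_jQ_r^2(S_j)/\operatorname{var}(S_j)$. Thus only single sources maximize $\bar G_r$. The decorrelation constraint removes the extracted source, and the argument repeats. □

Call $X$ *regular* if it has a density $p$ that is positive almost everywhere (a.e.) on an interval, possibly unbounded, and zero outside it. Let $F$ be its distribution function and put $T=F^{-1}\circ\Phi$. The graph of $T$ is the normal quantile plot of $X$, and $T(Z)$ has the law of $X$. The map $T$ is strictly increasing and locally absolutely continuous, with
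$$p(T(x))\,T'(x)=\varphi(x)\quad\text{a.e.}\tag{4}$$
Conversely, any locally absolutely continuous map with a.e. positive derivative is the map $T$ of a regular variable.

*Definition 1:* Let $X$ be regular, translated so that its median $T(0)$ is 0.

- $X$ is *super-Gaussian* if $T(x)/x$ is a nondecreasing function of $|x|$ on each half-line.
- $X$ is *sub-Gaussian* if $T(x)/x$ and $p(x)$ are both nonincreasing functions of $|x|$ on each half-line.

For symmetric laws, the condition on $T(x)/x$ is the classical star-shaped ordering of tail weight [10], which weakens van Zwet's convex ordering [18]. We do not require symmetry. Note that unimodality is part of our definition of sub-Gaussianity. Both classes are invariant under invertible affine maps, and both contain the Gaussian laws.

## III. Lower Bounds on the Entropy of a Mixture

Fix $r>0$, $r\ne1$, and write
$$\alpha=1-r,\qquad t=\frac1r-1,\qquad \ell(x)=\frac{x^\alpha-1}{\alpha}.$$
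The function $\ell$ is strictly increasing and strictly concave on $(0,\infty)$, and $\ell(1)=0$. Hence
$$\Delta(x,y)=\ell\Big(\frac{x+y}2\Big)-\frac{\ell(x)+\ell(y)}2$$
is nonnegative and vanishes only when $x=y$.

For a regular $X$, put $\Lambda(s)=E\,\ell[T'(\sqrt s\,Z)]$. By (4), $\int p^r=\int\varphi^r\,(T')^\alpha$. Since $\varphi^r$ is proportional to $\varphi_{1/r}$, this reads
$$Q_r^\alpha(X)=E\big[T'(Z/\sqrt r)^\alpha\big],\qquad\text{that is,}\qquad \ell[Q_r(X)]=\Lambda(1/r).\tag{5}$$

### A. A Bound Valid for All Exponents

Let $X_1,\dots,X_K$ be independent and regular, with associated functions $T_i$ and $\Lambda_i$. Let $\mathbf w$ be a unit row with positive entries, and put $\lambda_i=w_i^2$ and $Y=\sum_iw_iX_i$.

Following Rioul's proof of Shannon's EPI [16], write $X_i=T_i(G_i)$ with independent standard Gaussian $G_i$. Decompose $G_i=w_iZ+N_i$, where $Z=\sum_iw_iG_i$ is independent of $\mathbf N=(N_1,\dots,N_K)$. Given $\mathbf N$, the variable $Y$ is the image of $Z$ under the map
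$$z\mapsto\sum_iw_iT_i(w_iz+N_i).$$
This map is locally absolutely continuous, with a.e. positive derivative $\sum_i\lambda_iT_i'(w_iz+N_i)$. So $Y$ has a regular conditional density $q_{\mathbf N}$, to which (5) applies.

We have $p_Y=E\,q_{\mathbf N}$. By Jensen's inequality, $\int p_Y^r\ge E\int q_{\mathbf N}^r$ if $r<1$, and the reverse holds if $r>1$. After division by $\alpha$, both cases give
$$\ell[Q_r(Y)]\ge E\,\ell\Big(\sum_i\lambda_iV_i\Big),\qquad V_i=T_i'(U_i),\quad U_i=\frac{w_iZ}{\sqrt r}+N_i.\tag{6}$$
The vector $(U_i)$ is centered Gaussian, with nonsingular covariance $\mathbf I+t\,\mathbf w^T\mathbf w$. In particular, $U_i$ has variance $1+t\lambda_i$, which lies between 1 and $1/r$.

Now write $\sum_i\lambda_iV_i=\sum_{i,j}\lambda_i\lambda_j(V_i+V_j)/2$ and use the concavity of $\ell$ in (6). This yields the following bound.

*Proposition 1:* If the numbers $\Lambda_i(1+t\lambda_i)$ are finite, then
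$$\ell[Q_r(Y)]\ \ge\ \sum_i\lambda_i\Big[\Lambda_i(1+t\lambda_i)+\sum_{j\ne i}\lambda_j\,E\Delta(V_i,V_j)\Big].\tag{7}$$

By (5), the entropy of $X_i$ is read from $\Lambda_i$ at $1+t$, whereas (7) involves $\Lambda_i$ at $1+t\lambda_i$. In Shannon's case $t=0$ and these points coincide. The next two subsections control the effect of this change of variance.

### B. Sub- and Super-Gaussian Sources

*Lemma 2:* Let $H_r(X)$ be finite, and put $I(s)=E[T'(\sqrt s\,Z)^\alpha]$.

1. If $r>1$ and $X$ is super-Gaussian, then $I$ is finite and nonincreasing on $(0,\infty)$.
2. If $r<1$ and $X$ is sub-Gaussian, then $I$ is finite and nonincreasing on $(0,1/r]$.

In both cases, $\Lambda(s)\ge\Lambda(1/r)$ for all $s$ between 1 and $1/r$.

*Proof:* Take $T(0)=0$. It suffices to treat $I_+(s)=\int_0^\infty(T')^\alpha\varphi_s$, since the other half-line is handled by replacing $X$ with $-X$. For $x>0$, put
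$$M(x)=\frac{T(x)}x,\qquad\rho(x)=\frac{xT'(x)}{T(x)}.$$
Then $T'=M\rho$ and $xM'/M=\rho-1$ a.e. Thus $\rho\ge1$ in case 1 and $\rho\le1$ in case 2.

In both cases $M^\alpha$ is nonincreasing and $(T')^\alpha\le M^\alpha$, so both functions are bounded on $[1,\infty)$. Also, $(T')^\alpha$ is integrable on $(0,1)$ by (5). Therefore $I_+$ is finite and differentiable, with
$$2sI_+'(s)=\int_0^\infty\Big(\frac{x^2}s-1\Big)(T')^\alpha\varphi_s\,dx.$$
Direct differentiation gives, a.e.,
$$\Big(\frac{x^2}s-1\Big)(T')^\alpha\varphi_s+\frac d{dx}\big[xM^\alpha\varphi_s\big]=M^\alpha\varphi_s\Big[\Big(1-\frac{x^2}s\Big)(1-\rho^\alpha)+\alpha(\rho-1)\Big].\tag{8}$$

The function $xM^\alpha\varphi_s$ is locally absolutely continuous on $(0,\infty)$ and tends to 0 at infinity. It also tends to 0 at the origin. In case 2, this is because $xM^\alpha=x^rT^\alpha$. In case 1, $M(x)$ is the average of $T'$ over $(0,x)$, so Jensen's inequality gives $xM^\alpha\le\int_0^x(T')^\alpha\to0$. Integrating (8) over compact intervals that exhaust $(0,\infty)$, we see that $I_+'(s)\le0$ as soon as the bracket on the right of (8) is nonpositive.

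In case 1, $\alpha<0$ and $1-\rho^\alpha\ge0$. The bracket is then at most $1-\rho^\alpha+\alpha(\rho-1)$, which is nonpositive by the convexity of $\rho\mapsto\rho^\alpha$.

In case 2, unimodality and (4) give, for a.e. $0<y<x$,
$$T'(y)\le\frac{\varphi(0)}{p(T(x))}=e^{x^2/2}\,T'(x).$$
Integrating over $y$ shows that $\rho\ge e^{-x^2/2}$. For $s\le1/r$, it follows that
$$1-\frac{x^2}s\le1-rx^2\le e^{-rx^2}\le\rho^r.$$
The concavity of $\rho\mapsto\rho^\alpha$ gives $0\le1-\rho^\alpha\le\alpha\rho^{-r}(1-\rho)$. The bracket is therefore at most $\alpha(1-\rho)+\alpha(\rho-1)=0$.

The last assertion follows from $\Lambda=(I-1)/\alpha$. In case 1, $s\ge1/r$ and $\alpha<0$. In case 2, $s\le1/r$ and $\alpha>0$. □

### C. Exponents Close to One

For other sources, the change of variance may lower $\Lambda_i$. When $r$ is near 1, the terms $\Delta$ in (7) compensate for this loss. Put $L=\log T'$ and
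$$\delta^2=\inf_{m\in\mathbb R}\int\min\{(L(x)-m)^2,1\}\,\varphi^2(x)\,dx.\tag{9}$$
This quantity vanishes exactly when $L$ is a.e. constant, that is, when $X$ is Gaussian. Consider the condition that, for some $m\in\mathbb R$ and $\kappa>0$,
$$E\,e^{|L(Z)-m|/\kappa}\le2\qquad\text{and}\qquad|r-1|\le c_0\,\frac{\delta^2}\kappa.\tag{10}$$
Here $c_0>0$ is an absolute constant, fixed in Appendix A.

*Definition 2:* An exponent $r>0$, $r\ne1$, is *admissible* for a regular variable $X$ if $H_r(X)$ is finite and at least one of the following holds:

- (a) $r>1$ and $X$ is super-Gaussian;
- (b) $r<1$ and $X$ is sub-Gaussian;
- (c) condition (10) is satisfied.

Admissibility is invariant under invertible affine maps of $X$. The next lemma is proved in Appendix A.

*Lemma 3:* Let $K\ge2$, and suppose that $r$ is admissible for each $X_j$ and that $Q_r(X_j)=1$ for all $j$. If $X_i$ satisfies (c), then $\Lambda_i(1+t\lambda_i)$ is finite and the $i$th bracket in (7) is strictly positive.

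### D. Superadditivity and the Contrast Property

These results combine into the announced inequality.

*Theorem 1:* Let $X_1,\dots,X_K$, $K\ge2$, be independent regular variables, and let $r$ be admissible for each of them. Then
$$e^{2H_r(X_1+\dots+X_K)}\ \ge\ \sum_{i=1}^Ke^{2H_r(X_i)},\tag{11}$$
with equality if and only if all the $X_i$ are Gaussian.

*Proof:* Take $w_i$ proportional to $Q_r(X_i)$, and replace $X_i$ by $X_i/Q_r(X_i)$. By homogeneity, (11) becomes $Q_r(Y)\ge1$, that is, $\ell[Q_r(Y)]\ge0$.

By (5), we now have $\Lambda_i(1/r)=0$. The $i$th bracket in (7) is nonnegative under (a) or (b), by Lemma 2, and positive under (c), by Lemma 3. This proves (11).

If equality holds, no variable satisfies (c), and $E\Delta(V_i,V_j)=0$ for all $i\ne j$. The pair $(U_i,U_j)$ has a positive density on the plane, so $T_i'(x)=T_j'(y)$ for a.e. $(x,y)$. Every $T_i'$ is then a.e. constant, and every $X_i$ is Gaussian. The converse holds because $Q_r^2$ equals the variance for Gaussian variables. □

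Theorem 1 gives (3) when at most one source is Gaussian, so Lemma 1 applies.

*Corollary 1:* Let the sources be regular, with at most one Gaussian. If $r$ is admissible for each source, both criteria in (1) are contrasts.

*Corollary 2:* Take finitely many regular laws whose Rényi entropies are finite in a neighborhood of $r=1$. There is an $\eta>0$ such that both criteria are contrasts for $0<|r-1|<\eta$. The same $\eta$ works for any number of sources having these laws up to scale, provided that at most one is Gaussian.

*Proof:* Every $r\neq1$ is admissible for a Gaussian law. For any other law in the list, $\delta>0$. Hölder's inequality gives
$$\int(T')^{\frac{1-r}{1+r}}\varphi\le\Big(\int p^r\Big)^{\frac1{1+r}}\Big(\int\varphi^{1/r}\Big)^{\frac r{1+r}}.$$
Using one exponent on each side of 1, we see that $|L(Z)|$ has a finite exponential moment. By dominated convergence, the first part of (10) holds with $m=0$ and $\kappa$ large. The second part then holds for $r$ near 1. □

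Thus the quantifiers in [14, Theorem 3] cannot be exchanged. Each $r\ne1$ fails for some source, but no fixed non-Gaussian law of the above kind fails for exponents arbitrarily close to 1.

## IV. Results for Specific Source Densities

### A. Gaussian Mixtures and Generalized Gaussian Densities

The following test places the strongly super- and sub-Gaussian densities of [1], [12] in our classes, subject to unimodality in the second case.

*Proposition 2:* Let $X$ be regular, with symmetric density $p$. If $y\mapsto\log p(\sqrt y)$ is finite and convex on $(0,\infty)$, then $X$ is super-Gaussian. If this function is concave and nonincreasing, with the value $-\infty$ allowed, then $X$ is sub-Gaussian.

*Proof:* In the convex case, suppose that $T(z_1)/z_1>\sigma>T(z_2)/z_2$ with $0<z_1<z_2$. Put $D(x)=F(x)-\Phi(x/\sigma)$. Then $D(\sigma z_1)<0<D(\sigma z_2)$, while $D(0)=D(\infty)=0$. Hence $p<\varphi_{\sigma^2}$ at some point of $(0,\sigma z_1)$ and at some point of $(\sigma z_2,\infty)$.

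Since $\log(p/\varphi_{\sigma^2})$ is convex in $x^2$, we get $p<\varphi_{\sigma^2}$ on all of $[\sigma z_1,\sigma z_2]$. So $D$ decreases there, a contradiction. The concave case is the same with the inequalities reversed. □

The convex case includes all Gaussian scale mixtures, because Laplace transforms are log-convex. Examples are the Laplace, Student and symmetric stable laws.

Now take the generalized Gaussian density, proportional to $\exp(-|x|^a/a)$. By Proposition 2, it is super-Gaussian for $a\le2$ and sub-Gaussian for $a\ge2$. For $a>1/2$, $a\ne2$, put
$$r^*(a)=\left[\frac{a^2\,\Gamma(2-1/a)\,\Gamma(3/a)}{\Gamma(1/a)^2}\right]^{a/(a-2)}.\tag{12}$$
Theorem 3 of [14] states that the criteria fail if $a<2$ and $r<r^*(a)$, or if $a>2$ and $r>r^*(a)$. The bracket in (12) is smooth and has its minimum, equal to 1, at $a=2$ [14]. Hence $r^*(a)=1+O(|a-2|)$.

Appendix B shows that, for $a$ near 2, one may take $\kappa\le C|a-2|$ in (10), while $\delta\ge c|a-2|$, with absolute constants $c,C>0$. Corollary 1 then gives the following counterpart to the result of [14].

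*Theorem 2:* Let the sources share the generalized Gaussian density with parameter $a>0$, $a\ne2$. For every $K$, both criteria are contrasts if $a<2$ and $r>1$, or if $a>2$ and $0<r<1$. There are also absolute constants $c_1,\eta>0$ such that, when $|a-2|<\eta$, both are contrasts for $0<|r-1|\le c_1|a-2|$.

As $a\to2$, the distance from 1 to the set of failing exponents is therefore of exact order $|a-2|$, uniformly in $K$. In this regime, the counterexample of [14] can be improved by at most a constant factor.

### B. Densities Close to the Gaussian

Let $v$ and $v_\epsilon$ be smooth odd functions supported in a fixed bounded interval. Assume that $v_\epsilon-v$ and its first three derivatives are uniformly $O(\epsilon)$. For small $|\epsilon|$, the map $T_\epsilon(x)=x+\epsilon v_\epsilon(x)$ defines a regular variable. Its density $p_\epsilon$ is smooth, symmetric, and equal to $\varphi$ outside the interval. It is log-concave, since $(\log p_\epsilon)''=-1+O(\epsilon)$. Define
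$$f_v(s)=E\,v'(\sqrt s\,Z)=\frac1s\int xv(x)\varphi_s(x)\,dx,\tag{13}$$
where the second form follows by integration by parts.

By (4), $p_\epsilon=\varphi\,[1+\epsilon h+O(\epsilon^2)]$ uniformly, with $h(x)=xv(x)-v'(x)$. Let all the $X_i$ have density $p_\epsilon$, and fix $K$ and $\mathbf w$. In the notation of Section III-A,
$$\frac{p_Y(y)}{\varphi(y)}=E\prod_i\frac{p_\epsilon}{\varphi}(w_iy+N_i)=1+\epsilon\sum_iE\,h(w_iy+N_i)+O(\epsilon^2),$$
uniformly in $y$. Hence $Q_r^\alpha(Y)=1+\epsilon r\sum_iE\,h(U_i)+O(\epsilon^2)$. By (13), $E\,h(U_i)=t\lambda_if_v(1+t\lambda_i)$. Since $rt=\alpha$,
$$H_r(Y)=H_r(Z)+\epsilon\sum_i\lambda_if_v(1+t\lambda_i)+O(\epsilon^2).\tag{14}$$
The error is uniform for $r$ in compact subsets of $(0,\infty)\setminus\{1\}$. This shows that (7) is exact to first order at the Gaussian law. In particular,
$$H_r\Big(\frac{X_1\pm X_2}{\sqrt2}\Big)-H_r(X_1)=\epsilon\big[f_v(1+t/2)-f_v(1+t)\big]+O(\epsilon^2).\tag{15}$$
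If (15) is negative, rotating two sources by $\pi/4$ lowers both entropies and preserves the variances and the determinant. Neither criterion is then a contrast, for any $K\ge2$.

Take $v_\epsilon(x)=v(x)=x\mu(x)$, where $\mu\not\equiv0$ is smooth, even, compactly supported and nondecreasing on $(0,\infty)$. The sources are super-Gaussian for small $\epsilon>0$ and sub-Gaussian for small $\epsilon<0$. The function $f_v(s)=E[Z^2\mu(\sqrt s\,Z)]$ is strictly increasing, so (15) has the sign of $\epsilon(r-1)$ for small $\epsilon\ne0$. With Corollary 1, this shows that the rule is exact along each such family.

*Corollary 3:* Fix $r\ne1$ and $\mu$ as above. For all sufficiently small $\epsilon\ne0$, the criteria are contrasts for sources with density $p_\epsilon$ if and only if $\epsilon(r-1)>0$.

### C. Densities With Prescribed Good and Bad Exponents

Without a shape condition, success at one exponent implies nothing about another.

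*Theorem 3:* Let $\mathcal G$ and $\mathcal F$ be disjoint nonempty compact subsets of $(0,\infty)\setminus\{1\}$, and let $d_1,\dots,d_n$ be real numbers. For every sufficiently small $\epsilon>0$, there is a variable $S$ with a smooth, symmetric, log-concave density such that:

1. $E\,S^{2j}=E\,Z^{2j}+\epsilon^2d_j$ for $j=1,\dots,n$;
2. for any number $K\ge2$ of sources with this density, both criteria are contrasts for every $r\in\mathcal G$, and neither is a contrast for any $r\in\mathcal F$.

*Proof:* Let $\mathcal G'$ and $\mathcal F'$ be the images of the two sets under $r\mapsto t=1/r-1$. Let $J\subset(-1,\infty)$ be a compact interval containing these images and 0. Let $\tau>0$ be the minimum of $|t|$ on $\mathcal G'\cup\mathcal F'$.

Choose a smooth $\chi:J\to[0,1]$ equal to 0 on $\mathcal G'$ and to 1 on $\mathcal F'$, and put $\Psi(t)=t^2[2\chi(t)-1]$. Since $|\Psi(t)|\le t^2$ on $J$,
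$$\Psi(\lambda t)-\Psi(t)\ge(1-\lambda)t^2\quad(t\in\mathcal G',\ 0\le\lambda\le1),$$
$$\Psi(t/2)-\Psi(t)\le-\tfrac34t^2\quad(t\in\mathcal F').$$
Appendix C constructs a family $T_\epsilon$ as in Section IV-B that satisfies assertion 1 and
$$\sup_{t\in J}|f_v'(1+t)-\Psi'(t)|\le\tau/2.\tag{16}$$

For $t\in\mathcal F'$, the bracket in (15) is at most $-\frac34t^2+\frac14\tau|t|\le-\tau^2/2$. So both criteria fail on all of $\mathcal F$ when $\epsilon$ is small.

For $r\in\mathcal G$, we have $\ell(T_\epsilon')=\epsilon v'+O(\epsilon^2)$ uniformly. Integrating against $\partial_s\varphi_s$ gives $\Lambda'(s)=\epsilon f_v'(s)+O(\epsilon^2)$, uniformly for $s-1\in J$. By (16), for $0\le\lambda<1$,
$$\Lambda(1+t\lambda)-\Lambda(1+t)\ge(1-\lambda)\big[\epsilon\tau^2/2-O(\epsilon^2)\big].$$
This is positive once $\epsilon$ is small, uniformly in $\lambda$ and in $r\in\mathcal G$. Then (7) and (5) give $Q_r(\mathbf{wS})>Q_r(S)$ for every unit row $\mathbf w$ with at least two nonzero entries, whatever $K$ is. The signs of the entries do not matter, by symmetry. This is (3), and Lemma 1 applies. □

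Exchanging $\mathcal G$ and $\mathcal F$ gives two densities with the same moments up to order $2n$ and opposite behavior on both sets. Their common excess kurtosis can have either sign: take $d_1=0$ and $d_2=\pm1$. Hence no fixed finite list of moments determines whether a given $r\ne1$ yields a contrast, even among smooth symmetric log-concave sources.

## V. Discussion and Relation to Earlier Work

Inequality (11) cannot hold for arbitrary densities when $r\ne1$ [14]; see also [19]. General Rényi EPIs therefore weaken it. For $r>1$, Bobkov and Chistyakov [2] and Ram and Sason [15] insert a constant smaller than one, while Bobkov and Marsiglietti [3] raise the entropy powers to a larger exponent. Marsiglietti and Melbourne [11] obtain an inequality of the latter type for $r<1$ and log-concave densities. Such bounds do not imply (3), even with optimal constants, so they do not establish the contrast property.

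The closest results concern Gaussian scale mixtures with $r\ge1$. Eskenazis, Nayar and Tkocz [7, Theorem 8] proved that $H_r(\sum_iw_iX_i)$ is Schur concave in $(w_i^2)$ for identically distributed mixtures. Eskenazis and Gavalakis [6, Theorem 2] proved concavity in $(w_i^2)$ for independent mixtures, which implies (11) for that class. On Gaussian mixtures, their conclusions are stronger than ours.

Case (a) of Theorem 1 extends (11) to a larger class. A Gaussian mixture requires $p(\sqrt y)$ to be completely monotone, whereas Definition 1 asks for one monotonicity property of the quantiles. For example, the super-Gaussian densities of Corollary 3 are not mixtures. Mixture densities are analytic away from the origin, and these agree with $\varphi$ in the tails.

Case (b) lies outside the range of [6], [7]. For uniform summands it follows from Shannon's EPI, because their $H_r$ does not depend on $r$. Apart from this and the Gaussian case, we know of no earlier form of it, even for generalized Gaussian densities with $2<a<\infty$. On the sub-Gaussian class, it joins the one-dimensional Brunn–Minkowski inequality (in squared form) to the EPI, which is the kind of inequality initially sought in [14]. We also know of no earlier form of case (c).

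The Gaussian transport and rotation in Section III-A are due to Rioul [16]. He applied them to Rényi's entropy in [17], transporting escort densities to obtain inequalities between entropies of different orders. Here the source law itself is transported and the order stays fixed. This produces the change of variance in (7). The new steps are its control by the identity (8) and by the pairwise terms $\Delta$.

The numerical study [9] had already indicated that the behavior of Rényi's quadratic entropy depends on the shape of the source. For $r>1$ and symmetric summands, under smoothness and moment assumptions, the sign of a nonzero excess kurtosis decides the eventual monotonicity of $H_r$ in the central limit theorem [4]. Theorem 3 shows that this sign does not decide the contrast property.

## VI. Conclusion

For regular sources with finite Rényi entropy, at most one of which is Gaussian, there is a simple safe rule. Take any $r>1$ if they are all super-Gaussian, and any $r<1$ if they are all sub-Gaussian, in the sense of Definition 1. In particular, quadratic entropy gives a contrast for super-Gaussian sources. Sources of mixed or other types can be separated with $r$ close enough to 1, provided that their entropies are finite there. Away from 1 and without a shape condition, good and bad exponents can alternate in any finite pattern.

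These results concern exact entropies and global maxima, and the rule requires prior knowledge of the source type. We have not determined the exact failure threshold for generalized Gaussian sources, nor whether unimodality can be removed from case (b).

## Appendix

### A. Proof of Lemma 3

Assume $c_0\le1/5$. Below, $c$ and $C$ are positive absolute constants, independent of $c_0$, which may change from line to line.

Consider any of the variables that satisfies (10). We have $\delta\le1$ and $\delta^2\le E(L(Z)-m)^2\le2\kappa^2$. Hence
$$|\alpha|\le\min\{1/3,\ 1/(4\kappa)\},\qquad 1/r\in[3/4,3/2],\qquad|t|\le2|\alpha|.$$
For $s\in[1/2,3/2]$, both $\varphi_s$ and $|\partial_s\varphi_s|$ are bounded by $\omega(x)=C(1+x^2)e^{-x^2/3}$, and $\int\omega^2/\varphi<\infty$. The Cauchy–Schwarz inequality and (10) give
$$\int e^{|L-m|/(2\kappa)}\,\omega\le C.\tag{17}$$

*1) Normalization:* By (17), the two integrals $\int e^{\pm\alpha(L-m)}\varphi_s$ are at most $C$. Their product is at least 1, so each is also at least $c$. At $s=1/r$, (5) and $Q_r=1$ give $c\le e^{\alpha m}\le C$. At $s=1/2$, where $\varphi_s$ is a multiple of $\varphi^2$, we then get
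$$\int(T')^\alpha\varphi^2\ge c.\tag{18}$$
Variables of type (a) or (b) also satisfy (18), because Lemma 2 gives $I(1/2)\ge I(1/r)=1$. Thus (18) holds for every $X_j$.

*2) Loss from the change of variance:* For $X_i$, the mean value theorem gives
$$|\ell(e^L)-\ell(e^m)|\le e^{\alpha m}|L-m|\,e^{|\alpha||L-m|}\le C\kappa\,e^{|L-m|/(2\kappa)}.$$
By (17), $\Lambda_i$ is finite and differentiable on $[1/2,3/2]$, with
$$|\Lambda_i'(s)|=\Big|\int[\ell(e^L)-\ell(e^m)]\,\partial_s\varphi_s\Big|\le C\kappa_i.$$
Since $\Lambda_i(1+t)=0$,
$$\Lambda_i(1+t\lambda_i)\ge-C\kappa_i|\alpha|(1-\lambda_i)\ge-Cc_0\,\delta_i^2(1-\lambda_i).\tag{19}$$

*3) Gain from the pairs:* For $|\alpha|\le1/3$, we have $\ell''\le-c$ on $[1/e,e]$, so $\Delta(x,1)\ge c(x-1)^2$ there. On all of $(0,\infty)$, the derivative $\partial_x\Delta(x,1)=\frac12[\ell'((x+1)/2)-\ell'(x)]$ has the sign of $x-1$. Since $\Delta(x,y)=y^\alpha\Delta(x/y,1)$, it follows that
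$$\Delta(x,y)\ge c\,y^\alpha\min\{(\log x-\log y)^2,1\}.$$
For $j\ne i$, the covariance of $(U_i,U_j)$ has eigenvalues 1 and $1+t(\lambda_i+\lambda_j)\in[3/4,3/2]$. The density of this pair is therefore at least $\varphi^2(x)\varphi^2(y)$. Integrating first in $x$ with (9), and then in $y$ with (18),
$$E\Delta(V_i,V_j)\ge c\iint T_j'(y)^\alpha\min\{(L_i(x)-L_j(y))^2,1\}\,\varphi^2(x)\varphi^2(y)\,dx\,dy\ge c\,\delta_i^2.\tag{20}$$

By (19) and (20), the $i$th bracket in (7) is at least $(c-Cc_0)\,\delta_i^2(1-\lambda_i)$. Fix $c_0\le1/5$ with $Cc_0<c$. The bound is then positive, since $\lambda_i<1$ and (10) forces $\delta_i>0$. □

### B. Estimates for Generalized Gaussian Densities

Put $k=1/a\in[1/4,3/4]$. If $S$ has density proportional to $\exp(-|x|^a/a)$, then $|S|^a/a$ has the gamma law with shape $k$. For $x\ne0$, let $R=R_k(x)$ be the quantile of this gamma law at level $2\Phi(|x|)-1$. Then $R_{1/2}(x)=x^2/2$, and (4) gives
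$$L(x)=R_k(x)-x^2/2+m_k$$
for a constant $m_k$. Differentiating the equation that defines the quantile,
$$\partial_kR=R^{1-k}e^{R}\int_R^\infty\Big[\log y-\frac{\Gamma'(k)}{\Gamma(k)}\Big]y^{k-1}e^{-y}\,dy.\tag{21}$$

For $R\le1$, the right side is uniformly bounded. For $R\ge1$, we use $(y/R)^{k-1}\le1$ to bound its modulus by $\int_0^\infty[\log(R+z)+C]e^{-z}dz$. Thus $|\partial_kR|\le C(1+R)$. Gronwall's inequality yields
$$|L(x)-m_k|\le C|k-1/2|\,(1+x^2).$$
Since $E\,e^{(1+Z^2)/8}<2$, the first part of (10) holds with $\kappa=8C|k-1/2|$.

Next, $\min\{|x-y|,1\}$ is a metric and $\int\varphi^2<1$, so
$$4\delta^2\ge\iint\min\{(L(x)-L(y))^2,1\}\,\varphi^2(x)\varphi^2(y)\,dx\,dy.$$
Let $\dot R(x)$ be the value of (21) at $k=1/2$. It is continuous for $x\neq0$, tends to 0 as $x\to0$, and is positive for large $|x|$. Hence it is not a.e. constant. By Fatou's lemma,
$$\liminf_{k\to1/2}\frac{4\delta^2}{(k-1/2)^2}\ge\iint[\dot R(x)-\dot R(y)]^2\varphi^2(x)\varphi^2(y)\,dx\,dy>0.$$
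Since $|k-1/2|$ is comparable to $|a-2|$, these are the two estimates used for Theorem 2. □

### C. Construction Used in Theorem 3

The functionals $\mathcal M_j(u)=2j\,E[Z^{2j-1}u(Z)]$, $1\le j\le n$, are linearly independent on the smooth odd compactly supported functions. Fix such functions $u_1,\dots,u_n$ for which the matrix $[\mathcal M_j(u_l)]$ is the identity.

Since $\Psi'(0)=0$, the Stone–Weierstrass theorem approximates $\Psi'$ uniformly on $J$ by polynomials divisible by $t^n$. Integrating, we obtain a polynomial $P$, divisible by $t^n$, with $|P'-\Psi'|\le\tau/4$ on $J$.

The map $v\mapsto f_v$ sends $x^{2j+1}$ to a positive multiple of $s^j$. So there is an odd polynomial $q$ with $f_q(s)=P(s-1)$. By (13), for $y>0$,
$$\frac1{\sqrt{2\pi}}\int xq(x)e^{-yx^2/2}dx=y^{-3/2}P(1/y-1).$$
The right side has a zero of order at least $n$ at $y=1$. Taking derivatives of orders $0,\dots,n-1$ there gives $\mathcal M_j(q)=0$ for all $j\le n$.

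Let $\zeta$ be smooth, even, compactly supported and equal to 1 near 0. Put $q_N(x)=q(x)\zeta(x/N)$ and
$$v=q_N-\sum_l\mathcal M_l(q_N)\,u_l.$$
Then $\mathcal M_j(v)=0$ for all $j\le n$. As $N\to\infty$, dominated convergence gives $\mathcal M_l(q_N)\to0$ and, by (13), $f_{q_N}'\to f_q'$ uniformly on $1+J$. Fix $N$ large enough for (16) to hold.

Finally, consider the equations
$$E\Big[Z+\epsilon v(Z)+\sum_l\gamma_lu_l(Z)\Big]^{2j}-E\,Z^{2j}-\epsilon^2d_j=0,\qquad1\le j\le n.$$
They hold at $(\epsilon,\gamma)=(0,0)$. At that point, the Jacobian in $\gamma$ is the identity and the derivative in $\epsilon$ is zero. The implicit function theorem gives a smooth solution with $\gamma(\epsilon)=O(\epsilon^2)$. The functions $v_\epsilon=v+\epsilon^{-1}\sum_l\gamma_l(\epsilon)u_l$ meet the conditions of Section IV-B, and $S=T_\epsilon(Z)$ has the required moments. □
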